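\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.7cm]{geometry}
\numberwithin{equation}{section}

\newcommand{\A}{\mathcal A}
\newcommand{\N}{\mathbb N}
\newcommand{\near}[1]{\mathrel{\overset{#1}{\approx}}}

\newtheorem{theo}{Theorem}[section]
\newtheorem{lemma}[theo]{Lemma}

\begin{document}

\title{Relative entropy via pair substitutions:\\ a correction and a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Benedetto, Caglioti, Cristadoro and Degli Esposti stated that the cross entropy $h(\mu\|\nu)$ of two ergodic sources is the limit of rescaled 1-conditional cross entropies, along any sequence of pair substitutions whose expanding factor for $\nu$ diverges. We show that this is false, already for a 2-Markov $\nu$, and we give an elementary proof of a corrected statement. Assume that the cross entropy exists and that every word possible for $\mu$ is possible for $\nu$. If $\nu$ is 1-Markov, the formula is exact at every step. The limit formula holds if $\nu$ has bounded distortion, as Markov sources with positive transitions do, and the expanding factor for $\mu$ diverges. Neither of these last two hypotheses can be dropped.
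\end{abstract}

\section{Introduction}\label{sec:intro}

The cross entropy $h(\mu\|\nu)$ is the cost per letter of encoding a source $\mu$ with a code designed for another source $\nu$. Its excess over the entropy of $\mu$ is the Kullback-Leibler (KL) divergence. A natural way to compute these quantities is to cut the sequences into long pieces and to neglect most of the memory between the pieces.

In \cite{zm} Ziv and Merhav did this for Markov sources with a parsing of Lempel-Ziv type; their result is extended to a class of decoupled measures in \cite{bgpr}. A different parsing is produced by the non-sequential recursive pair substitutions (NSRPS) studied by Grassberger \cite{G}, also known as byte-pair encoding. In \cite{bcg} it is proved that the entropy of an ergodic source can be recovered from the two-symbol statistics of the substituted sequences, provided the mean length of the pieces diverges.

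In \cite{bccd} Benedetto, Caglioti, Cristadoro and Degli Esposti considered two sources. Let $\mu_N,\nu_N$ be their images after $N$ substitutions, and let $\bar Z_N^\mu,\bar Z_N^\nu$ be the mean lengths of the pieces. Their main result, Theorem 5.1, asserts that $\bar Z_N^\nu\to\infty$ implies
\begin{equation}\label{formula}
h(\mu\|\nu)=\lim_{N\to\infty}\frac{h_1(\mu_N\|\nu_N)}{\bar Z_N^\mu}.
\end{equation}
Their argument, the only one we know, uses the waiting time theorem of Kontoyiannis \cite{konto}, the preservation of the Markov property under substitution, and a family of approximations of $\nu$ built in \cite{bcg}.

\emph{As printed, this theorem is false, so what we prove is a corrected version.} Assume that $h(\mu\|\nu)$ exists and that words of positive $\mu$-probability have positive $\nu$-probability. We show the following.
\begin{itemize}
\item If $\nu$ is 1-Markov, the printed theorem holds in a stronger form: the ratio in (\ref{formula}) equals $h(\mu\|\nu)$ for every $N$, whatever the substitutions.
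\item If $\nu$ has bounded distortion, the error is $O(1/\bar Z_N^\mu)$. This covers Markov sources of any order with positive transitions. Thus (\ref{formula}) holds for such $\nu$ when $\bar Z_N^\mu\to\infty$.
\item For a 2-Markov $\nu$, (\ref{formula}) can fail when the most frequent pair of $\nu_N$ is always substituted. With other strategies it can fail when the transitions are positive and $\bar Z_N^\nu\to\infty$. If some transitions are forbidden, it can fail even when both factors diverge.
\end{itemize}
The first two statements follow from one inequality, valid for fixed $N$. Its proof needs no waiting times and no approximating measures. From earlier work it takes only the existence of the frequencies that define $\mu_N$ and $\nu_N$.

Two of its ingredients have close precedents. Lemma \ref{cut} is a form of the fact that admissible words are described by pair constraints \cite[Theorem 2.1]{bcg}; for byte-pair encoding see \cite{vieira}, and \cite{hayase}, where the proof also looks at merges across a boundary. The idea of paying a controlled price for each cut is used in \cite{zm}, in \cite[Lemma 3.11]{bgpr} and, for tokenized Markov sources, in \cite{rjr}. What we add is that the transition probabilities of $\nu_N$ match those of $\nu$, within this price, up to a factor that cancels on average.

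Section \ref{sec:notations} fixes the notation and section \ref{sec:nsrps} describes the substitutions. The inequality is proved in section \ref{sec:scaling}. In section \ref{sec:convergence} we deduce the convergence theorem and give the counterexamples.

\section{Definitions and notations}\label{sec:notations}

A \emph{source} is a stationary ergodic measure on $\A^\N$, with $\A$ finite. We write $x_i^j=x_i\dots x_j$. For a word $w$, $|w|$ is its length and $\nu(w)$ is the probability of the sequences that begin with $w$; we put $\nu(q|w)=\nu(wq)/\nu(w)$. A sequence is \emph{$\nu$-typical} if each word $w$ occurs in it with frequency $\nu(w)$. We say that $\nu$ \emph{dominates} $\mu$ if $\mu(w)>0$ implies $\nu(w)>0$. In this case we define:

\smallskip\noindent
{\it $n$-conditional cross entropy}
$$h_n(\mu\|\nu)=-\sum_{w\in\A^n,\ a\in\A}\mu(wa)\log\nu(a|w),$$
{\it cross entropy and KL divergence}
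$$h(\mu\|\nu)=\lim_{n\to\infty}h_n(\mu\|\nu),\qquad d(\mu\|\nu)=h(\mu\|\nu)-h(\mu).$$
Here $h(\mu)=h(\mu\|\mu)$ is the entropy, and likewise $h_n(\mu)=h_n(\mu\|\mu)$. Terms of weight zero are omitted from all sums. The limit need not exist in general. It does if $\nu$ is $k$-Markov, since then $h_n(\mu\|\nu)$ is constant for $n\ge k$.

We write $X\near{\varepsilon}Y$ for $e^{-\varepsilon}Y\le X\le e^{\varepsilon}Y$. Let $w$ be a nonempty word with $\nu(w)>0$. Its \emph{distortion} $\delta(w)$ is the least number such that
\begin{equation}\label{delta}
\nu(pwq)\near{\delta(w)}\frac{\nu(pw)}{\nu(w)}\,\nu(wq)
\qquad\text{for all words } p,q,
\end{equation}
with $\delta(w)=\infty$ if there is none. It measures how much memory passes through $w$. We say that $\nu$ has \emph{bounded distortion} if $D=\sup_w\delta(w)$ is finite. The basic cases are these.
\begin{itemize}
\item If $\nu$ is $k$-Markov, then $\delta(w)=0$ for $|w|\ge k$. In particular $D=0$ if $\nu$ is 1-Markov.
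\item Let $\nu$ be $k$-Markov, and suppose that a word has positive probability whenever all its two-letter subwords do; for instance, let all transitions be positive. Then $D<\infty$. Indeed, when $\nu(pw)\nu(wq)>0$, the ratio $\nu(q|pw)/\nu(q|w)$ is positive and depends only on $w$ and on at most $k$ letters on each side of it. So it takes finitely many values for $|w|<k$.
\item If $\nu(pq)\near{C}\nu(p)\nu(q)$ for all $p,q$, then $D\le2C$. Such a source need not be Markov.
\end{itemize}

\section{Pair substitutions and cuts}\label{sec:nsrps}

A \emph{pair substitution} $ab\to\alpha$ scans a finite or infinite string from the left and replaces each $ab$ it meets by a new symbol $\alpha$; the case $a=b$ is allowed. Fix $N$ successive substitutions, each of which may use the symbols created before it, and let $G$ be their composition. Every word $u$ in the final alphabet has an \emph{expansion} $\hat u$ in the letters of $\A$, obtained by undoing the substitutions.

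If $x$ is $\mu$-typical, then $G(x)$ is typical for a source that depends only on $\mu$ and $G$. This is the definition of $\mu_N$ \cite[section 2.2]{bcg}. The \emph{expanding factor} is the mean number of letters per symbol,
$$\bar Z_N^\mu=\sum_s\mu_N(s)\,|\hat s|.$$

If $\nu$ dominates $\mu$, then $\nu_N$ dominates $\mu_N$, so that $h_1(\mu_N\|\nu_N)$ is defined. It suffices to check this for one substitution $ab\to\alpha$. Let $\mu_1(v)>0$. For large $\ell$, the window $x_{i-\ell}^{i+\ell}$ decides whether an occurrence of $v$ starts at the letter $x_i$, unless $a=b$ and the window begins with $a^\ell$. By ergodicity $\mu(a^\ell)\to0$, unless $\mu$ is the constant source $aaa\ldots$ Hence some word of positive $\mu$-probability forces an occurrence of $v$. (In the exceptional case $v=\alpha^m$, which is forced by $a^{2m+1}$.) This word has positive $\nu$-probability, and so $\nu_1(v)>0$.

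It is convenient to view $G$ as erasing cuts. At the start there is a cut between any two consecutive letters, and each piece is labelled by its letter. The substitution $ab\to\alpha$ visits the cuts from left to right. It erases a cut if the adjacent pieces are labelled $a$ and $b$, and labels their union $\alpha$. Each decision involves only the two adjacent pieces. Therefore, \emph{as long as a cut stands, each of its two sides evolves as it would alone}.

For a word $v$ in the final alphabet put
$$E_v=\{x\in\A^\N:\ G(x)\text{ begins with }v\}.$$
All sequences in $E_v$ begin with $\hat v$. The set $E_v$ is a finite union of cylinders, because the first $m$ output symbols of a substitution depend only on the first $2m$ input symbols. Taking expectations in the definition of $\nu_N$ gives, by bounded convergence,
\begin{equation}\label{average}
\nu_N(v)=\lim_{m\to\infty}\frac1m\sum_{0\le|u|<m}\nu(E_{uv}).
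\end{equation}
We write $pE=\{px:x\in E\}$.

\begin{lemma}[One symbol separates past and future]\label{cut}
Let $s$ be a symbol and let $u,v$ be words, possibly empty. If $E_{us}\ne\emptyset$, then $E_{usv}=\hat uE_{sv}$.
\end{lemma}

{\it Proof.} For a sequence in $E_{usv}$ the cut after $\hat u$ is never erased, so $E_{usv}\subseteq\hat uE_{sv}$. In the same way $E_{us}\ne\emptyset$ gives $G(\hat u)=u$ and $G(\hat u\hat s)=us$.

Conversely, let $\hat sz\in E_{sv}$ and apply $G$ to $\hat u\,|\,\hat s\,|\,z$. The left marked cut cannot be the first of the two to be erased, since it would then be erased in $\hat u\hat s$ alone. Nor can the right one, since it would then be erased in $\hat sz$ alone. So both survive, and $G(\hat u\hat sz)=u\,G(\hat sz)$ begins with $usv$. $\Box$

\section{Scaling of the cross entropy}\label{sec:scaling}

\begin{theo}[Approximate scaling]\label{scaling}
Let $\mu,\nu$ be sources such that $\nu$ dominates $\mu$ and $h(\mu\|\nu)$ exists. For any $N$ pair substitutions for which $\Delta=\sum_s\mu_N(s)\,\delta(\hat s)$ is finite,
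$$\bigl|\,h_1(\mu_N\|\nu_N)-\bar Z_N^\mu\,h(\mu\|\nu)\,\bigr|\le4\Delta.$$
\end{theo}

{\it Proof.} We compare both terms with
$$K=-\sum_{s,t}\mu_N(st)\log\nu(\hat t\,|\,\hat s),$$
the mean cost of predicting a piece from the previous one with the original measure $\nu$.

\smallskip\noindent
{\it Step 1: $|h_1(\mu_N\|\nu_N)-K|\le3\Delta$.}
Let $E$ be a finite union of cylinders whose sequences all begin with $w$. Summing (\ref{delta}) over disjoint cylinders gives
\begin{equation}\label{prefix}
\nu(pE)\near{\delta(w)}\frac{\nu(pw)}{\nu(w)}\,\nu(E).
\end{equation}
Fix symbols $s,t$ with $\mu_N(st)>0$. Then $\nu_N(st)>0$, so $\nu(E_{ust})>0$ for some $u$ by (\ref{average}). By Lemma \ref{cut} and stationarity, $E_{st}$, $E_s$ and $E_t$ have positive $\nu$-measure.

For any $u$ with $E_{us}\ne\emptyset$, the lemma gives $E_{ust}=\hat uE_{st}$ and $E_{us}=\hat uE_s$. Apply (\ref{prefix}) to both sets, with $p=\hat u$ and $w=\hat s$. The same factor appears twice, so
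$$\nu(E_{ust})\near{2\delta(\hat s)}\frac{\nu(E_{st})}{\nu(E_s)}\,\nu(E_{us}).$$
This also holds if $E_{us}=\emptyset$. Averaging over $u$ as in (\ref{average}), we get
$$\nu_N(t|s)\near{2\delta(\hat s)}\frac{\nu(E_{st})}{\nu(E_s)}.$$
The lemma also gives $E_{st}=\hat sE_t$. Using (\ref{prefix}) once more, with $p=\hat s$ and $w=\hat t$,
\begin{equation}\label{doob}
\nu_N(t|s)\near{2\delta(\hat s)+\delta(\hat t)}\nu(\hat t\,|\,\hat s)\,\frac{r(t)}{r(s)},
\qquad\text{where } r(s)=\frac{\nu(E_s)}{\nu(\hat s)}.
\end{equation}
Now take logarithms and sum with the weights $\mu_N(st)$. Since $\mu_N$ is stationary, $s$ and $t$ have the same distribution. Hence the terms $\log r(t)$ and $\log r(s)$ cancel, and the total error is at most $3\Delta$.

\smallskip\noindent
{\it Step 2: $|\bar Z_N^\mu\,h(\mu\|\nu)-K|\le\Delta$.}
Take a $\mu$-typical $x$ all of whose subwords have positive $\mu$-probability, and cut it into pieces by $G$. Let $L$ bound the length of the pieces. For $0\le j<L$, let $c_j(n)\ge0$ be the limiting average, over the pieces, of
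$$-\log\nu(x_i\,|\,x_{i-n}^{i-1}),\qquad x_i \text{ being the $(j+1)$-th letter of the piece}.$$
Pieces that are too short contribute zero, and the first $n$ pieces are ignored. The average exists, because this quantity is a bounded function of $n+1$ consecutive symbols of the typical sequence $G(x)$. Summing over $j$ counts each letter once, so
\begin{equation}\label{letters}
\sum_j c_j(n)=\bar Z_N^\mu\,h_n(\mu\|\nu).
\end{equation}
By the chain rule, $\sum_jc_j(n+j)$ is the average of $-\log\nu(\hat t\,|\,w)$, where $t$ is the label of the piece and $w$ consists of the $n$ letters before it. For $n\ge L$ the word $w$ ends with the previous piece $\hat s$. Pairs $st$ of frequency zero do not affect the average, and for the others (\ref{delta}) gives $\nu(\hat t\,|\,w)\near{\delta(\hat s)}\nu(\hat t\,|\,\hat s)$. Thus
\begin{equation}\label{pieces}
\Bigl|\sum_j c_j(n+j)-K\Bigr|\le\Delta\qquad(n\ge L).
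\end{equation}
In particular each sequence $c_j$ is bounded, so shifting its argument changes its Ces\`aro means by $o(1)$. By (\ref{letters}), the Ces\`aro means of the sum in (\ref{pieces}) therefore tend to $\bar Z_N^\mu\,h(\mu\|\nu)$. This proves Step 2, and the theorem. $\Box$

\smallskip
The right side of (\ref{doob}) has the form of a Doob transform. The number $r(s)$ is the probability that an initial word $\hat s$ becomes the symbol $s$. It depends on the substitutions in a complicated way and may be very small, but we never have to estimate it.

\section{The convergence}\label{sec:convergence}

\begin{theo}[Cross entropy via NSRPS]\label{main}
Let $\mu,\nu$ be sources such that $\nu$ dominates $\mu$ and $h(\mu\|\nu)$ exists. If $\nu$ has bounded distortion $D$, then for any pair substitutions and every $N$
$$\left|\frac{h_1(\mu_N\|\nu_N)}{\bar Z_N^\mu}-h(\mu\|\nu)\right|\le\frac{4D}{\bar Z_N^\mu}.$$
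In particular (\ref{formula}) holds if $\bar Z_N^\mu\to\infty$. If $\nu$ is 1-Markov, the left side vanishes for every $N$.
\end{theo}

{\it Proof.} In Theorem \ref{scaling} we have $\Delta\le D$, and $D=0$ for a 1-Markov source. $\Box$

\smallskip
The case $\nu=\mu$ of (\ref{formula}), which is Theorem 4.2 of \cite{bcg}, follows for an \emph{arbitrary} source with $\bar Z_N^\mu\to\infty$. Choose a $k$-Markov $\rho$ with positive transitions such that $\rho(a|w)\ge(1-\varepsilon)\mu(a|w)$ whenever $|w|=k$ and $\mu(w)>0$. The scaling of entropy, $h(\mu_N)=\bar Z_N^\mu h(\mu)$ \cite[Theorem 3.1]{bcg}, and Gibbs' inequality give
$$h(\mu)\le\frac{h_1(\mu_N)}{\bar Z_N^\mu}\le\frac{h_1(\mu_N\|\rho_N)}{\bar Z_N^\mu}
\ \longrightarrow\ h(\mu\|\rho)\le h_k(\mu)-\log(1-\varepsilon).$$
Letting $k\to\infty$ and $\varepsilon\to0$ shows that $h_1(\mu_N)/\bar Z_N^\mu\to h(\mu)$. By subtraction, under the hypotheses of Theorem \ref{main} and if $\bar Z_N^\mu\to\infty$,
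$$d(\mu\|\nu)=\lim_{N\to\infty}\frac{h_1(\mu_N\|\nu_N)-h_1(\mu_N)}{\bar Z_N^\mu}.$$

\medskip
The rest of this section explains why the printed statement had to be changed. In all three examples $\nu$ is 2-Markov and dominates $\mu$, and $\bar Z_N^\nu\to\infty$, yet (\ref{formula}) fails. We call the letters $0$ and $1$ \emph{binary}. The device of a symbol that absorbs its neighbours one at a time appears, for a single source, in \cite[section 5]{bcg}.

\medskip\noindent
{\it Example 1: the most frequent pair strategy.}
Let $\pi=00110011\ldots$, and let $\mu$ be uniform on the four shifts of $\pi$. Add to the alphabet a marker $*$ and a set $B$ of four more letters. Let $\nu$ be the stationary concatenation of independent blocks
$$*\,\pi_1\dots\pi_n\,b,\qquad \mathrm{Prob}(n\ge j)=3^{-j}\quad(j\ge0),$$
where $b$ is uniform in $B$ and independent of $n$. Two consecutive letters of $\pi$ determine the next one, so $\nu$ is 2-Markov and $h(\mu\|\nu)=\log3$. At each step substitute a most frequent pair of $\nu_N$. For every source this strategy gives $\bar Z_N^\nu\to\infty$ \cite[Theorem 4.1 and the remark after its proof]{bcg}.

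We claim that at each step there are $j\ge0$ and a symbol $f$ with the following two properties. The pieces labelled $f$ are exactly the prefixes $*\,\pi_1\dots\pi_j$ of the blocks with $n\ge j$. The pieces labelled $0$ or $1$ are exactly the remaining letters $\pi_{j+1},\dots,\pi_n$ of these blocks.

At the start this holds with $j=0$ and $f=*$. Assume it at some step, and count the mean number of occurrences per block of the pairs that involve $f$, $0$ or $1$.
\begin{itemize}
\item The pair $f\pi_{j+1}$ occurs $3^{-j}/3$ times.
\item The pairs of two binary symbols occur $\sum_{i\ge j+2}3^{-i}=3^{-j}/6$ times in total.
\item Any other such pair prescribes the letter of $B$ that precedes, or the one that ends, a block with $n\ge j$. It occurs at most $3^{-j}/4$ times.
\end{itemize}
So the chosen pair either involves none of $f,0,1$, and the claim persists, or it is $f\pi_{j+1}$, and the claim holds with $j+1$.

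In particular no pair of binary symbols is ever substituted. Hence $\mu_N=\mu$ and $\bar Z_N^\mu=1$. The claim also gives $\nu_N(0|a)+\nu_N(1|a)=1/3$ for $a=0,1$. Each binary pair has $\mu$-probability $1/4$, so for every $N$
\begin{equation}\label{gap}
h_1(\mu_N\|\nu_N)=-\frac14\sum_{a=0,1}\log\bigl(\nu_N(0|a)\,\nu_N(1|a)\bigr)\ge\log6>h(\mu\|\nu).
\end{equation}

\medskip
The other two examples show that each of the hypotheses $\bar Z_N^\mu\to\infty$ and $D<\infty$ is needed in the presence of the other. They use the following construction.

\begin{lemma}[Divergence with protected letters]\label{rounds}
Let $P\subset\A$, and let the source $\rho$ give positive probability to some letter outside $P$. Any finite list of substitutions can be continued, using only pairs $st$ with $s\notin P$, so that $\bar Z_N^\rho$ becomes arbitrarily large.
\end{lemma}

{\it Proof.} In one \emph{round}, substitute in turn all pairs $st$ of symbols existing at its start with $s\notin P$, beginning with those with $t\in P$. Every maximal run of symbols of $P$, except an initial one, loses its first symbol. So a symbol of $P$ that survives $m$ rounds, outside the initial run, is preceded by $m$ letters of $P$. By ergodicity the number $e_m$ of such symbols per letter tends to zero.

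During a round, each cut whose left symbol is not in $P$ is erased or is next to a cut that is erased. Hence the number $\gamma_m$ of cuts per letter satisfies $\gamma_{m+1}\le\gamma_m-(\gamma_m-e_m)/3$. Thus $\gamma_m\to0$, and the expanding factor is $1/\gamma_m$. $\Box$

\medskip\noindent
{\it Example 2: positive transitions.}
Keep $\mu$ as in Example 1. Let $\nu$ be a 2-Markov source on $\{0,1,2\}$ with positive transitions and with $\nu(1-a\,|\,ab)=2/3$ for binary $a,b$. Then $D<\infty$ and $h(\mu\|\nu)=\log(3/2)$. Lemma \ref{rounds} with $P=\{0,1\}$ gives substitutions for which $\bar Z_N^\nu\to\infty$, while $\mu_N=\mu$ and $\bar Z_N^\mu=1$. Since $\nu_N(0|a)+\nu_N(1|a)\le1$, the computation in (\ref{gap}) gives $h_1(\mu_N\|\nu_N)\ge\log2$ for every $N$.

\medskip\noindent
{\it Example 3: both factors diverge.}
Let $\mu$ be the fair coin on $\{0,1\}$. Define $\nu$ on $\{0,1,2,3\}$ by three rules: after $2$ comes $1$; after $21$ comes $2$ or $3$, with equal probabilities; in all other cases the next letter is uniform. Then $h(\mu\|\nu)=\log4$.

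We shall only substitute pairs $st$ with $s\notin P=\{1,2\}$. A run of symbols of $P$ then loses at most its first symbol at each step. The long words $11\dots1$ and $2121\dots21$ therefore ensure that $\mu_N(11)>0$ and $\nu_N(21)>0$ for all $N$. For $M=1,2,\dots$ we perform two stages.

In the first stage we use Lemma \ref{rounds} to make both expanding factors exceed $M$.

In the second stage we repeat a different round. It substitutes in turn all existing pairs $st$ such that $\hat t$ is a binary word and $\hat s$ has a last non-binary letter, equal to $3$. These rounds change neither $\mu_N$ nor $\bar Z_N^\mu$, and they destroy no pair of symbols $21$. Under $\nu$, the last non-binary letter before any $11$ is a $3$. So each round removes the first piece from every maximal run of binary pieces that contains $11$, apart from an initial run. A pair $11$ that survives $m$ rounds is thus preceded by $m$ binary letters, and the number of such pairs per letter tends to zero. It follows that $\nu_N(1|1)\le\nu_N(11)/\nu_N(21)\to0$ along these rounds. We stop when
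$$\frac{h_1(\mu_N\|\nu_N)}{\bar Z_N^\mu}\ \ge\ \frac{\mu_N(11)}{\bar Z_N^\mu}\,\log\frac1{\nu_N(1|1)}\ >\ M.$$
Both expanding factors diverge, and the ratio in (\ref{formula}) is unbounded.

\section{Conclusions and remarks}\label{sec:conclusions}

The argument of \cite{bccd} breaks down at its last step. It writes the ratio in (\ref{formula}) as $h(\mu\|\mathcal P_N\nu)$, for measures $\mathcal P_N\nu$ that converge to $\nu$ on each cylinder. This gives $h_n(\mu\|\mathcal P_N\nu)\to h_n(\mu\|\nu)$ for fixed $n$, but the limits in $n$ and $N$ cannot in general be exchanged. By Theorem \ref{scaling}, errors arise at the cuts of a $\mu$-typical sequence, which is why the relevant factor is $\bar Z_N^\mu$.

Theorem \ref{scaling} also applies to some sources of unbounded distortion. Let $\nu$ be any $k$-Markov source that dominates $\mu$. If every symbol of positive $\mu_N$-probability expands to at least $k$ letters, then $\Delta=0$ and the ratio in (\ref{formula}) equals $h(\mu\|\nu)$.

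Domination only excludes infinite values. Suppose that $\mu(w)>0=\nu(w)$, so that $h(\mu\|\nu)=\infty$ with the usual convention. At most $|w|/\bar Z_N^\mu$ occurrences of $w$ per letter cross a cut. Once $\bar Z_N^\mu>|w|/\mu(w)$, the word $w$ therefore lies inside some $\hat s\hat t$ with $\mu_N(st)>0=\nu_N(st)$, and $h_1(\mu_N\|\nu_N)=\infty$ too. For a 1-Markov $\nu$ we can take $|w|\le2$, and then this happens for every $N$.

Finally, the experiments in \cite{bccd} suggested that the most frequent pair strategy for $\nu$ makes $\bar Z_N^\mu$ diverge whenever the relative entropy is finite. Example 1 shows that this is not so in general. We do not know whether it is so when $\nu$ is Markov with positive transitions. For the purpose of (\ref{formula}) the question can be avoided by substituting the most frequent pair of $\mu_N$ instead. Then $\bar Z_N^\mu\to\infty$ by \cite[Theorem 4.1]{bcg}, and one sequence of substitutions serves for every $\nu$ that satisfies the hypotheses of Theorem \ref{main}.

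\end{document}
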